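\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aodd}{a_{\mathrm{odd}}}

\title{Design-Based Clustering in Three or More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With two clustering dimensions, the sum of the one-way cluster-robust variances (CGM2) is known to be conservative for design-based inference. This paper shows that the guarantee stops at two. With three dimensions, CGM2 can be an arbitrarily small fraction of the true variance, even with bounded cluster sizes and no treatment effects. Keeping every positive term of the inclusion--exclusion formula restores validity, and this repair cannot be improved in general. With $D$ dimensions, there are layouts on which every conservative estimator overstates the variance of a Bernoulli experiment by a factor of almost $2^{D-1}$. The sharp factor falls to $D$ if the design is known to be driven by independent cluster-level shocks.
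\end{abstract}

\section{Introduction}

A researcher who clusters by region, industry and year assumes that units that differ in all three are independent. The variance estimator of \citet{cgm} (CGM) implements this assumption by inclusion--exclusion. \citet{yapdesign}, later subsumed in \citet{xuyap}, found that CGM can be too small in a design-based setting because treatment effects are heterogeneous. He also found a safe alternative: the sum of the one-way estimators, due to \citet{ddg} and called CGM2, is always conservative. Both findings concern two dimensions, although both estimators are defined for any number. Is CGM2 still safe when a third dimension is added? If not, what takes its place?

This paper shows that CGM2 is not safe. With three dimensions, the asymptotic coverage of its confidence interval can be arbitrarily close to zero. The counterexample is a group-randomized experiment with bounded cluster sizes and no treatment effects, in which CGM is exact. A small modification makes CGM and CGM2 fail together. The reason is that two readings of multi-way clustering come apart. On the first, units with no cluster in common are independent. On the second, which is implied by the exchangeability assumptions of \citet{ddg}, all dependence comes from independent shocks to clusters. CGM2 is conservative under the second reading for every number of dimensions $D$, but under the first only for $D\le2$.

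A valid estimator is obtained by deleting the negative terms from CGM, which leaves the terms that intersect an odd number of dimensions. I call it ODD. It equals CGM2 when $D=2$, and it adds the three-way intersection to CGM2 when $D=3$. Since it counts each squared residual $2^{D-1}$ times, it looks wasteful. The main result is that it is sharp. For any prescribed values of the $2^D-1$ clustered variances, one distribution of the data is compatible with essentially every true variance between zero and ODD. Consequently, ODD is the smallest conservative formula that can be built from these variances. Moreover, on suitable layouts no conservative estimator of any form, and no valid confidence interval, avoids the factor $2^{D-1}$, even when treatments are in fact independent coin flips. Under the second reading the sharp factor is $D$. The two factors agree only when $D\le 2$.

The closest earlier work is \citet{yaphet}. He characterizes conservative quadratic forms by dual cones, and studies the estimator that truncates the negative eigenvalues of the weight matrix, which \citet{gaoding} used for networks. Truncation gives a conservative estimand for any $D$, and ODD follows the same idea of discarding a negative part. His impossibility and optimality results compare quadratic forms, and his level optimality needs a condition on the covariance cone that fails under two-way clustering (his Remark 3). The lower bounds here cover all estimators, give the exact constant, and use only experiments with fixed binary potential outcomes. The device of trading random means against covariances also appears in \citet{parkkwon}, who obtain rates up to constants on dependency graphs. My bounds concern a researcher who knows the clusters but not the joint law of assignment. For estimators that use that law, see \citet{hms} and \citet{parkwager}. For refinements that use covariates, see \citet{xuyap}.

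A researcher with three or more dimensions who is agnostic about treatment effects therefore has a decision that does not arise with two. She can argue that sampling and assignment are driven by cluster-level shocks and report CGM2, or she can rely on the independence assumption alone and report ODD.

\section{Setting}

The framework is that of \citet{yapdesign}, with a fixed number $D$ of dimensions. Populations are indexed by $k$, which is usually suppressed, and limits are taken as $k\to\infty$. Each of the $n$ units belongs to one cluster on each dimension $d\in[D]=\{1,\dots,D\}$. These memberships form the \emph{layout}. Cluster $c$ has $N_c$ units, and $\cN_i$ is the set of units that share a cluster with $i$, including $i$. For nonempty $S\subseteq[D]$, let $\cC_S$ be the partition that groups the units whose clusters agree on every dimension in $S$. The members of $\cC_{[D]}$ are \emph{cells}.

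Potential outcomes $y_i(0),y_i(1)$ are fixed. Write $\tau_i=y_i(1)-y_i(0)$, $\tau=n^{-1}\sum_i\tau_i$ and $\alpha=n^{-1}\sum_i y_i(0)$. The binary indicators $R_i$ and $W_i$ record sampling and treatment. When $R_i=1$ we observe $W_i$ and $Y_i=y_i(W_i)$. An \emph{experiment} consists of a layout, potential outcomes, and a law for $(R_i,W_i)_{i\le n}$.

\begin{assumption}\label{a:indep}
If no unit in $I$ shares a cluster with a unit in $I'$, then $(R_i,W_i)_{i\in I}$ and $(R_i,W_i)_{i\in I'}$ are independent. The vectors $R$ and $W$ are independent. The probabilities $b_1=E[R_iW_i]$ and $b_0=E[R_i(1-W_i)]$ do not depend on $i$.
\end{assumption}

\citet{yapdesign} states the independence condition for pairs of units. I state it for sets, as the central limit theorem requires. The negative results below hold all the more under the pairwise version. The next two subsections describe two kinds of mechanism that satisfy the independence condition.

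\subsection{Shocks to Clusters}\label{s:shock}

An experiment is a \emph{shock design} if there are independent random elements $A_c$, one per cluster, such that each $(R_i,W_i)$ is a function of the $A_c$ with $i\in c$. The function may vary with $i$. Independent shocks to units or to intersections are covered, since each can be made part of $A_c$ for a cluster $c$ that contains it. Sampling on one dimension with assignment on another is a shock design. So is the rule that treats a unit when all of its clusters are selected. These are the mechanisms in \citet{yapdesign}.

\subsection{Shocks that Spill Over to Similar Cells}\label{s:spill}

Let $D=3$. Give each cell an independent shock, and let that shock affect assignment in every cell that agrees with it on at least two dimensions. For example, a region--industry--year cell may qualify for a program when its score is high relative to three comparison groups: the same industry and year in other regions, the same region and year in other industries, and the same region and industry in other years.

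Two units exposed to the same shock each agree with its source on two of three dimensions, so they agree with each other on at least one. The independence condition therefore holds. Yet the exposed units need not lie in any single cluster. They form a \emph{tripod}: a hub cell $(0,0,0)$ and three arms of cells $(j,0,0)$, $(0,j,0)$ and $(0,0,j)$. With two dimensions there is no such configuration, because units that pairwise share a cluster must all share the same one.

\section{Least Squares Estimator and Variance Bounds}

Let $(\hat\alpha,\hat\tau)$ be the coefficients from regressing $Y_i$ on $(1,W_i)$ in the sample, and define
\[
\eta_i=R_i\Big(\frac{W_i}{b_1}-\frac{1-W_i}{b_0}\Big)(Y_i-\alpha-\tau W_i),\qquad
\xi_i=\eta_i-E[\eta_i],\qquad v=\Var\Big(\sum_i\xi_i\Big).
\]
Here $E[\eta_i]=\tau_i-\tau$. The feasible version $\hat\eta_i$ uses $\hat\alpha$, $\hat\tau$, $\hat b_1=n^{-1}\sum_iR_iW_i$ and $\hat b_0=n^{-1}\sum_iR_i(1-W_i)$. For a set of units $B$, write $\eta_B=\sum_{i\in B}\eta_i$, and likewise $\hat\eta_B$. All variances are on the scale of sums, so an estimator $\hat V$ of $v$ gives the standard error $\hat V^{1/2}/n$.

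\subsection{Large Sample Properties}\label{s:large}

\begin{assumption}\label{a:reg}
For some $K<\infty$, the potential outcomes are bounded by $K$ in absolute value and $b_0,b_1\ge1/K$. For $\psi_i$ equal to each of $\xi_i$, $R_iW_i$ and $R_i(1-W_i)$,
\[
\frac{\max_cN_c^2}{\Var(\sum_i\psi_i)}\to0
\qquad\text{and}\qquad
\frac{\sum_cN_c^2}{\Var(\sum_i\psi_i)}\le K,
\]
where $c$ ranges over the clusters on all dimensions.
\end{assumption}

Apart from the lower bound on $b_0$ and $b_1$, this is Assumption 2 of \citet{yapdesign}. A sequence of experiments is \emph{regular} if it satisfies Assumptions \ref{a:indep} and \ref{a:reg}. For nonempty $S$, define
\[
\hat V_S=\sum_{B\in\cC_S}\hat\eta_B^2,\qquad
x_S=\sum_{B\in\cC_S}\Var(\eta_B),\qquad
m_S=\sum_{B\in\cC_S}\Big(\sum_{i\in B}(\tau_i-\tau)\Big)^2 .
\]
Thus $\hat V_S$ is the one-way estimator that clusters on $\cC_S$. The first theorem extends the two-way limit theory of \citet{yapdesign,yapclt} to $D$ dimensions by standard arguments.

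\begin{theorem}\label{t:clt}
Along a regular sequence, $n(\hat\tau-\tau)=\sum_i\xi_i+o_P(\sqrt v)$ and $n(\hat\tau-\tau)/\sqrt v\xrightarrow{d}N(0,1)$. For uniformly bounded nonrandom weights $w_B$,
\[
\sum_{B\in\cC_S}w_B\big(\hat\eta_B^2-E[\eta_B^2]\big)=o_P(v).
\]
In particular, $\hat V_S=x_S+m_S+o_P(v)$.
\end{theorem}

\subsection{Variance Estimators}\label{s:est}

An \emph{estimator} $\hat V$ is any measurable function of the data and the layout. It is \emph{conservative} on a sequence of layouts if $P(\hat V<(1-\epsilon)v)\to0$ for every $\epsilon>0$, along every regular sequence on those layouts. By Theorem \ref{t:clt}, its normal confidence interval is then asymptotically valid. With sums taken over nonempty $S$, the three estimators of interest are
\[
\hat V_{CGM}=\sum_S(-1)^{|S|+1}\hat V_S,\qquad
\hat V_{CGM2}=\sum_{|S|=1}\hat V_S,\qquad
\hat V_{ODD}=\sum_{|S|\text{ odd}}\hat V_S .
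\]

\begin{corollary}\label{c:diff}
Along a regular sequence, up to terms that are $o_P(v)$,
\begin{align*}
\hat V_{CGM}-v&=\sum_S(-1)^{|S|+1}m_S,\\
\hat V_{CGM2}-v&=\sum_{|S|=1}m_S+\sum_{|S|\ge2}(-1)^{|S|}x_S,\\
\hat V_{ODD}-v&=\sum_{|S|\text{ odd}}m_S+\sum_{|S|\text{ even}}x_S .
\end{align*}
Hence ODD is conservative on every sequence of layouts.
\end{corollary}

When $D=3$, the second line contains $x_{12}+x_{13}+x_{23}-x_{123}$. This is negative if the scores cancel sufficiently within two-way intersections. The next theorem shows that the cancellation can be severe.

\begin{theorem}\label{t:cgm2}
\begin{enumerate}
\item CGM2 is conservative when $D\le2$. For every $D$, it is conservative along regular sequences of shock designs.
\item Let $D\ge3$ and $\epsilon>0$. There is a regular sequence with bounded cluster sizes and $\tau_i=0$ for all $i$, along which $\hat V_{CGM}/v\xrightarrow{p}1$ and $\hat V_{CGM2}/v$ has a probability limit in $(0,\epsilon)$.
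\item Let $D\ge3$ and $\epsilon>0$. There is a regular sequence with bounded cluster sizes along which both $\hat V_{CGM}/v$ and $\hat V_{CGM2}/v$ have probability limits in $(0,\epsilon)$.
\end{enumerate}
\end{theorem}

The example for part 2 assigns each tripod to treatment by a single coin flip. Each arm has $q$ units with residual $1/2$, and the hub has $2q$ units with residual $-1/2$. Each of the three large clusters contains the hub and two arms, so its residuals sum to zero. The residuals of the whole tripod do not. Appendix \ref{s:counter} shows that $\hat V_{CGM2}/v\xrightarrow{p}3/q$.

On particular layouts, ODD can be reduced by cancelling duplicate sets before dropping negative terms. For each distinct set $B$, let $w_B=\sum_{S:B\in\cC_S}(-1)^{|S|+1}$, so that $v=\sum_Bw_B\Var(\eta_B)$. By Theorem \ref{t:clt}, $\sum_B\max\{w_B,0\}\hat\eta_B^2$ is conservative, and it never exceeds ODD. Suppose that $D=3$ and every cell coincides with one of its three two-way intersections. Then $w_B\le\#\{d:B\in\cC_{\{d\}}\}$, so this estimator is at most CGM2. Three-way CGM2 can therefore fail only if the layout contains a tripod.

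\subsection{Sharpness}\label{s:sharp}

Inclusion--exclusion gives $v=\sum_S(-1)^{|S|+1}x_S$, and $\hat V_S$ reveals an upper bound on $x_S$. ODD sets each odd $x_S$ to its upper bound and each even $x_S$ to zero. One might expect further restrictions among the $x_S$, or other features of the data, to rule out this extreme case. In general they do not.

\begin{theorem}\label{t:ident}
Let $D\ge2$. Fix $a_S>0$ for each nonempty $S$, put $\aodd=\sum_{|S|\text{ odd}}a_S$, and let $0<\epsilon<\aodd/2$. There are layouts with bounded cluster sizes, and distributions $\QQ_k$ of the observed data, with the following properties.
\begin{enumerate}
\item $\QQ_k(\max_S|\hat V_S/n-a_S|\le\epsilon)\to1$.
\item For every $v_0\in[\epsilon,\aodd-\epsilon]$, $\QQ_k$ is exactly a mixture of experiments that satisfy Assumption \ref{a:indep}. There are sets $\Theta_k$ of these experiments, with mixing probability tending to one, such that $|v/n-v_0|\le\epsilon/2$ on $\Theta_k$ and every sequence chosen from the $\Theta_k$ is regular.
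\item Every estimator that is conservative on these layouts has $\QQ_k(\hat V/n\ge\aodd-2\epsilon)\to1$.
\end{enumerate}
\end{theorem}

The distribution $\QQ_k$ does not depend on $v_0$. Up to $\epsilon$, the identified set for the variance is thus the whole interval from zero to ODD.

\begin{corollary}\label{c:rules}
Let $D\ge2$, and let $\varphi$ be continuous and homogeneous of degree one on $[0,\infty)^{2^D-1}$. The estimator $\varphi((\hat V_S)_S)$ is conservative on every sequence of layouts if and only if $\varphi(a)\ge\aodd$ for all $a$. In particular, $\sum_Sw_S\hat V_S$ is always conservative if and only if $w_S\ge1$ for odd $|S|$ and $w_S\ge0$ for even $|S|$.
\end{corollary}

For instance, when $D\ge3$ it is not enough to report the largest of CGM, CGM2 and all the $\hat V_S$. At $a_S\equiv1$ that rule gives $D$, whereas $\aodd=2^{D-1}$.

The cost of robustness is easiest to see where no clustering is needed. In the \emph{placebo experiment}, every unit is sampled, the $W_i$ are independent fair coins, and the outcomes $y_i(1)=y_i(0)\in\{0,1\}$ are drawn once by independent fair coins. Let $\PP_k$ be the resulting law of the data. Here $v/n\to1$ in probability, $x_S=v$ and $m_S=0$. With bounded cluster sizes, Theorem \ref{t:clt} gives
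\[
\hat V_{ODD}/n\xrightarrow{p}2^{D-1},\qquad \hat V_{CGM2}/n\xrightarrow{p}D .
\]
Each constant is the best possible for the class of designs that the estimator covers.

\begin{theorem}\label{t:price}
Let $D\ge2$, $\epsilon>0$ and $\kappa=2^{D-1}$. There are layouts with bounded cluster sizes on which the following hold.
\begin{enumerate}
\item Every conservative estimator has $\PP_k(\hat V/n\ge\kappa-\epsilon)\to1$.
\item Let $\ell>0$, and suppose that a confidence interval of any form has length at most $2\ell/\sqrt n$ with $\PP_k$-probability tending to one. Then along some regular sequence, the limit superior of its probability of covering $\tau$ is at most $2\Phi(\ell/\sqrt\kappa)-1+\epsilon$.
\end{enumerate}
If regular sequences are restricted to shock designs throughout, both statements hold with $\kappa=D$.
\end{theorem}

The idea is clearest in a fully crossed layout. An array of cell totals then splits into a grand mean and one interaction for each nonempty $T\subseteq[D]$. Give these components variances $\beta_\emptyset$ and $\beta_T$. Cells with no cluster in common are uncorrelated exactly when $\beta_\emptyset=\sum_{T\ne\emptyset}(-1)^{|T|+1}\beta_T$. White noise may therefore be read as assignment noise in the odd interactions and treatment effect heterogeneity in the even ones, which makes $\beta_\emptyset=2^{D-1}$. For $D=3$, this assignment noise is a cell's own shock minus its three comparison-group means, as in Section \ref{s:spill}.

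Two further steps turn the idea into a proof. High-dimensional expanders reproduce the crossed structure with bounded cluster sizes, as needed for Assumption \ref{a:reg}. An exact coupling then converts the Gaussian arrays into experiments with binary outcomes and treatment probability $1/2$. These experiments have large but bounded cells, and their assignments have correlations of both signs. The theorems do not claim that every layout is this costly.

\section{Numerical Illustration}

Table \ref{tab} compares the estimators for $D=3$. Designs D1 to D5 use the population of Appendix \ref{s:counter}, where $q$ is the length of an arm, $h$ is the size of the hub, and $p$ controls treatment effect heterogeneity. D6 is the placebo experiment. The entries are limits computed from formulas, not Monte Carlo estimates.

\begin{table}[ht]
\centering\small
\caption{Three-Way Variance Estimators in Six Designs}\label{tab}
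\begin{tabular}{lcrrrrrr}
\toprule
&&\multicolumn{3}{c}{Limit of $\hat V/v$}&\multicolumn{3}{c}{Coverage of 95\% interval}\\
&$(q,h,p)$&CGM&CGM2&ODD&CGM&CGM2&ODD\\
\midrule
D1&$(4,8,0)$   &1.000&0.750&5.500&0.950&0.910&1.000\\
D2&$(30,60,0)$ &1.000&0.100&4.200&0.950&0.465&1.000\\
D3&$(30,30,0)$ &1.000&0.775&1.050&0.950&0.916&0.955\\
D4&$(30,30,25)$&0.306&0.803&1.106&0.721&0.921&0.961\\
D5&$(30,60,14)$&0.129&0.162&4.324&0.518&0.570&1.000\\
D6&placebo     &1.000&3.000&4.000&0.950&0.999&1.000\\
\bottomrule
\end{tabular}
\end{table}

In D1, CGM2 under-covers although no cluster has more than 16 units. In D2 the arms are longer and its coverage is below one half. In D3, ODD is nearly exact, so almost all of the added three-way term is needed. In D4 and D5, neither CGM nor CGM2 is valid. D6 shows the cost that Theorem \ref{t:price} proves unavoidable.

With three dimensions, moving from CGM2 to ODD lengthens the placebo interval by a factor of $\sqrt{4/3}$, or about 15\%. With five dimensions the factor is $\sqrt{16/5}$, or about 79\%. Beyond two dimensions, it therefore matters how dependence arises as well as which units may be dependent. A researcher who cannot attribute it to cluster-level shocks should keep all the positive terms.

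\appendix

\section{CGM2 Counterexample}\label{s:counter}

Let $D=3$, and fix integers $q\ge1$, $h\ge1$ and $p\ge0$ with $h\ne3q$. Population $k$ consists of $2k$ blocks. Each block contains a tripod and a checkerboard, and distinct tripods and checkerboards share no cluster. Every unit is sampled.

The tripod has $h$ units in the cell $(0,0,0)$, each with $y_i(1)=y_i(0)=-1/2$. For $j=1,\dots,q$, it has one unit in each of $(j,0,0)$, $(0,j,0)$ and $(0,0,j)$, with $y_i(1)=y_i(0)=1/2$. These signs are reversed in every second block. One fair coin assigns the whole tripod.

The checkerboard has two clusters on each of the first two dimensions, with $p$ units in each of the four intersections. Each unit is its own cluster on the third dimension. Its units have $y_i(1)=-y_i(0)$, with $y_i(1)=1/2$ on the diagonal and $y_i(1)=-1/2$ off it. Each is assigned by its own fair coin. All coins in the population are independent.

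Assumption \ref{a:indep} holds with $b_0=b_1=1/2$, because any two units that use the same coin share a cluster. Since $\alpha=\tau=0$, we have $\eta_i=2(2W_i-1)Y_i$. In a tripod, $\eta_i$ is a common random sign on the arms and the opposite sign on the hub. In a checkerboard, $\eta_i=2y_i(1)$ is nonrandom. Each block therefore contributes $(3q-h)^2$ to $v$. Cluster sizes are bounded, and $v$ and $\Var(\sum_iW_i)$ are proportional to $n$, so Assumption \ref{a:reg} holds.

Every $\eta_B^2$ is nonrandom. The contributions of one block to $\sum_S\sum_{B\in\cC_S}\eta_B^2$ are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
&$|S|=1$&$|S|=2$&$|S|=3$\\
\midrule
Tripod&$3(2q-h)^2+3q$&$3(q-h)^2+6q$&$h^2+3q$\\
Checkerboard&$4p$&$4p^2+8p$&$4p$\\
\bottomrule
\end{tabular}
\end{center}
By Theorem \ref{t:clt},
\begin{gather*}
\frac{\hat V_{CGM}}v\xrightarrow{p}1-\frac{4p^2}{(3q-h)^2},\qquad
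\frac{\hat V_{CGM2}}v\xrightarrow{p}\frac{3(2q-h)^2+3q+4p}{(3q-h)^2},\\
\frac{\hat V_{ODD}}v\xrightarrow{p}\frac{3(2q-h)^2+h^2+6q+8p}{(3q-h)^2}.
\end{gather*}
Take $h=2q$. If $p=0$, there are no treatment effects, and the limits for CGM and CGM2 are $1$ and $3/q$. If $q$ is odd and $p=(q-1)/2$, they are $(2q-1)/q^2$ and $(5q-2)/q^2$.

For $D>3$, make each unit its own cluster on the additional dimensions. This leaves $v$ and CGM unchanged. In both cases above it adds at most $7(D-3)/q$ to the limit for CGM2.

\section{Proofs}

\subsection{Proofs for Section \ref{s:large}}

\begin{proof}[Proof of Theorem \ref{t:clt}]
Let $d_i=|\cN_i|\le\sum_{c\ni i}N_c$. For $r\ge1$ we have $\sum_id_i^r\le D^{r-1}\sum_cN_c^{r+1}$, so Assumption \ref{a:reg} gives
\begin{equation}\label{e:deg}
\sum_id_i=O(v),\qquad\sum_id_i^2=o(v^{3/2}),\qquad\sum_id_i^3=o(v^2).
\end{equation}
Let $\psi_i$ be uniformly bounded functions of $(R_i,W_i)$, and let $w_{ij}$ be uniformly bounded constants. Then
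\begin{equation}\label{e:var}
\Var\Big(\sum_i\psi_i\Big)=O(v),\qquad
\Var\Big(\sum_i\sum_{j\in\cN_i}w_{ij}\psi_i\psi_j\Big)=o(v^2).
\end{equation}
The first variance has at most $\sum_id_i$ nonzero terms. In the second, two pairs are independent unless a member of one is a neighbor of a member of the other. The number of nonzero terms is thus at most $4\sum_i\sum_{l\in\cN_i}d_id_l\le4\sum_id_i^3$. Also $v=O(\sum_id_i)=O(n\max_cN_c)=o(n\sqrt v)$, so $\sqrt v=o(n)$.

The sums $\Xi_1=\sum_iR_iW_i(y_i(1)-\alpha-\tau)$ and $\Xi_0=\sum_iR_i(1-W_i)(y_i(0)-\alpha)$ have mean zero. By \eqref{e:var}, they are $O_P(\sqrt v)$, and $\hat b_1-b_1$ and $\hat b_0-b_0$ are $o_P(1)$. Hence
\[
n(\hat\tau-\tau)=\frac{\Xi_1}{\hat b_1}-\frac{\Xi_0}{\hat b_0}=\sum_i\xi_i+o_P(\sqrt v),
\qquad n(\hat\alpha-\alpha)=\frac{\Xi_0}{\hat b_0}=o_P(n).
\]

For normality, use Stein's method for local dependence \citep{ross}. Put $G=\sum_i\xi_i/\sqrt v$ and $G_i=\sum_{j\in\cN_i}\xi_j/\sqrt v$. It suffices to show that $E[Gf(G)-f'(G)]\to0$ uniformly over $f$ with $|f'|\le1$ and $|f''|\le2$. Since $\xi_i$ is independent of $G-G_i$,
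\[
E[Gf(G)]=\sum_iE\Big[\frac{\xi_i}{\sqrt v}\{f(G)-f(G-G_i)\}\Big]
=E\Big[f'(G)\sum_i\frac{\xi_iG_i}{\sqrt v}\Big]+O\Big(\frac{\sum_id_i^2}{v^{3/2}}\Big).
\]
The sum $\sum_i\xi_iG_i/\sqrt v$ has mean one, and its variance vanishes by \eqref{e:var}. The remainder vanishes by \eqref{e:deg}.

Finally, \eqref{e:var} gives $\sum_{B\in\cC_S}w_B(\eta_B^2-E[\eta_B^2])=o_P(v)$. The $\eta_i$ are bounded and $\max_i|\hat\eta_i-\eta_i|=o_P(1)$, so $\sum_B|\hat\eta_B^2-\eta_B^2|=o_P(1)\sum_B|B|^2=o_P(v)$.
\end{proof}

\subsection{Proofs for Section \ref{s:est}}

\begin{proof}[Proof of Corollary \ref{c:diff}]
If $i$ and $j$ agree on exactly $r\ge1$ dimensions, the coefficient of $E[\xi_i\xi_j]$ in $\sum_S(-1)^{|S|+1}x_S$ is $\sum_{s=1}^r(-1)^{s+1}\binom rs=1$. If they agree on none, $E[\xi_i\xi_j]=0$. Hence $v=\sum_S(-1)^{|S|+1}x_S$. Subtract this from the expansions given by Theorem \ref{t:clt}, and note that $x_S,m_S\ge0$.
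\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cgm2}]
When $D\le2$, CGM2 equals ODD. In a shock design, let $A_{-c}$ denote all shocks other than $A_c$. Only units in $c$ depend on $A_c$, so the inequality of \citet{efronstein} gives
\[
v\le\sum_cE\Big[\Var\Big(\sum_i\eta_i\,\Big|\,A_{-c}\Big)\Big]
=\sum_cE[\Var(\eta_c\mid A_{-c})]\le\sum_c\Var(\eta_c)=\sum_{|S|=1}x_S .
\]
Part 1 now follows from Theorem \ref{t:clt}. Parts 2 and 3 follow from Appendix \ref{s:counter} with $q$ large.
\end{proof}

\subsection{Proofs for Section \ref{s:sharp}}

The proofs use four lemmas. The first builds the layouts and the second builds covariance matrices on them. The third turns Gaussian arrays into experiments, and the fourth combines these steps.

Identify a cell with its $D$-tuple of clusters, and let $\cE$ be the set of cells. For $S\subseteq[D]$, an \emph{$S$-class} is a maximal set of cells that agree on $S$. Let $\Pi_S$ be the orthogonal projection on $\mathbb R^{\cE}$ that averages within $S$-classes. Thus $\Pi_\emptyset$ takes the grand mean and $\Pi_{[D]}=I$. Matrix norms are operator norms. Call $\cE$ \emph{$\gamma$-crossed} if
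\begin{itemize}
\item[(C1)] $\|\Pi_S\Pi_T-\Pi_{S\cap T}\|\le\gamma$ for all $S,T\subseteq[D]$;
\item[(C2)] for $T\subsetneq S$, each $S$-class is at most a fraction $\gamma^2$ of the $T$-class that contains it.
\end{itemize}
The full grid $[q]^D$ is $\gamma$-crossed when $q\ge\gamma^{-2}$, but its clusters grow with the number of cells.

\begin{lemma}\label{l:layout}
For every $D\ge2$ and $\gamma>0$, there is a sequence of $\gamma$-crossed sets $\cE$ with $|\cE|\to\infty$ and a bounded number of cells per cluster.
\end{lemma}

\begin{proof}
\citet[Theorem 1.4]{ko} prove the following for $D\ge3$ and any $\lambda>0$. There are arbitrarily large finite, pure, $D$-partite simplicial complexes of dimension $D-1$, with a bounded number of top faces at each vertex, that are one-sided $\lambda$-local spectral expanders. Take vertices as clusters and top faces as cells. The expansion property then reads as follows. Fix $U$ with $r=D-|U|\ge2$ and fix a $U$-class. Form the graph on the clusters of dimensions outside $U$ that meet this class, weighting each edge by the number of cells of the class that contain both endpoints. The random walk on this graph has second largest eigenvalue at most $\lambda$. For $D=2$, the regular bipartite Ramanujan graphs of \citet{mss}, of large enough fixed degree, have the same property.

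Draw a cell uniformly from the $U$-class. Let $f$ and $f'$ be functions, with mean zero and variance one, of its clusters on distinct dimensions $d,d'\notin U$. The test function that equals $f$ on dimension $d$, $f'$ on dimension $d'$ and zero elsewhere has stationary mean zero and Rayleigh quotient $E[ff']/(r-1)$. So $E[ff']\le D\lambda$. Since this holds in every $U$-class,
\[
\|\Pi_{U\cup\{d\}}\Pi_{U\cup\{d'\}}-\Pi_U\|\le D\lambda .
\]

This extends to $\|\Pi_S\Pi_T-\Pi_{S\cap T}\|\le|S\setminus T|\,|T\setminus S|\,D\lambda$, a bound of a type due to \citet{dd}. To verify it, use induction on $|S\setminus T|+|T\setminus S|$. Nested sets give zero, and the case where both differences are singletons is the last display. Otherwise, after transposing if necessary, $|S\setminus T|\ge2$. Take $d\in S\setminus T$ and $U=S\cap T$, and apply the induction hypothesis to both brackets in
\[
\Pi_S\Pi_T-\Pi_U=(\Pi_S\Pi_{T\cup\{d\}}-\Pi_{U\cup\{d\}})\Pi_T+(\Pi_{U\cup\{d\}}\Pi_T-\Pi_U).
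\]
Taking $\lambda=\gamma/D^3$ gives (C1).

Now fix $q\ge\gamma^{-2}$ and replace $\cE$ by $\cE\times[q]^D$, where $(e,z)$ belongs to cluster $(e_d,z_d)$ on dimension $d$. Each projection becomes a tensor product with the corresponding projection on the grid. The grid satisfies (C1) with no error, so (C1) is preserved. Condition (C2) now holds too, and clusters remain bounded.
\end{proof}

For a vector $\beta=(\beta_T)_{T\subseteq[D]}$, write $|\beta|_\infty=\max_T|\beta_T|$ and define the symmetric matrices
\[
\Delta_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\Pi_S,\qquad\Gamma(\beta)=\sum_T\beta_T\Delta_T .
\]
On a full grid the $\Delta_T$ are the analysis-of-variance projections. Approximate decompositions of this kind on expanders are developed by \citet{gll}.

\begin{lemma}\label{l:cov}
Let $\cE$ be $\gamma$-crossed. For a constant $C$ that depends only on $D$:
\begin{enumerate}
\item[(a)] $\sum_{T\subseteq S}\Delta_T=\Pi_S$, $\ \Gamma(\beta)\one=\beta_\emptyset\one$, and $\|\Gamma(\beta)\|\le C|\beta|_\infty$.
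\item[(b)] If cells $e$ and $e'$ share no cluster, then $\Gamma(\beta)_{ee'}=|\cE|^{-1}\sum_T(-1)^{|T|}\beta_T$.
\item[(c)] The smallest eigenvalue of $\Gamma(\beta)$ is at least $\min_T\beta_T-C\gamma|\beta|_\infty$.
\item[(d)] For every $S$-class $B$, $\ \big|\one_B'\Gamma(\beta)\one_B/|B|-\beta_S\big|\le C\gamma|\beta|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from M\"obius inversion, $\Pi_S\one=\one$ and $\|\Pi_S\|=1$. For (b), only $\Pi_\emptyset$ has a nonzero $(e,e')$ entry, and its coefficient in $\Delta_T$ is $(-1)^{|T|}$.

For (c), condition (C1) gives
\[
\Pi_U\Delta_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\Pi_{S\cap U}+O(\gamma)=1\{T\subseteq U\}\Delta_T+O(\gamma),
\]
because the terms cancel in pairs when $T\setminus U$ is nonempty. An alternating sum over $U\subseteq T'$ yields $\Delta_{T'}\Delta_T=1\{T=T'\}\Delta_T+O(\gamma)$. Let $\beta_*=\min_T\beta_T$. Since $\sum_T\Delta_T=I$,
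\[
\Gamma(\beta)-\beta_*I=\Big(\sum_T\sqrt{\beta_T-\beta_*}\,\Delta_T\Big)^2+O(\gamma|\beta|_\infty),
\]
and the square is positive semidefinite.

For (d), let $f=\one_B/\sqrt{|B|}$, so that $\Pi_Sf=f$. By (C1), $\Pi_Uf=\Pi_{U\cap S}f+O(\gamma)$ in Euclidean norm. If $S\not\subseteq U$, then $\|\Pi_{U\cap S}f\|\le\gamma$ by (C2). Thus $\Pi_Uf=1\{S\subseteq U\}f+O(\gamma)$, and so $\Delta_Tf=1\{T=S\}f+O(\gamma)$.
\end{proof}

Now place $L\ge6$ units in each cell, so that $n=L|\cE|$, and sample all of them. Let $H$ be a sum of $L-1$ independent fair signs, and let $\pi=P(|H|>L/3-1)\in(0,1)$. Let $F(x)$ be the $\Phi(x)$-quantile of the law of $H$ given $|H|\le L/3-1$. The following \emph{channel} maps an array $X\in\mathbb R^\cE$ to data, independently across cells.
\begin{enumerate}
\item With probability $\pi$, call cell $e$ \emph{exceptional} and draw $H_e$ from the law of $H$ given $|H|>L/3-1$. Otherwise set $H_e=F(X_e)$.
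\item Set $M_e=H_e+s_e$, where $s_e$ is a fair sign. Draw $(\zeta_i)_{i\in e}$ uniformly from the sign vectors with sum $M_e$.
\item Draw the $W_i$ as independent fair coins, and define $Y_i\in\{0,1\}$ by $2Y_i-1=\zeta_i(2W_i-1)$.
\end{enumerate}
Write $r_e=M_e/\sqrt L-X_e$.

\begin{lemma}\label{l:channel}
\begin{enumerate}
\item[(a)] If $X\sim N(0,I)$, the data have law $\PP_k$.
\item[(b)] If $X_e\sim N(0,\sigma^2)$, then $E[M_e]=0$. Also $E[r_e^2]\to0$ as $L\to\infty$, uniformly over $\sigma^2$ in compact subsets of $(0,\infty)$.
\item[(c)] Let $X=t+Z$, where $t$ and $Z$ are independent centered Gaussian arrays and $E[Z_eZ_{e'}]=0$ whenever $e$ and $e'$ share no cluster. The channel can be realized jointly with a random parameter $\theta$, which includes $t$ and is independent of $Z$, so that given $\theta$ the data come from an experiment that satisfies Assumption \ref{a:indep}. This experiment has binary potential outcomes and $b_0=b_1=1/2$. In it,
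\begin{equation}\label{e:score}
\sum_i\xi_i=\sum_e\big(M_e-E[M_e\mid\theta]\big)-\mu\sum_i(2W_i-1),
\end{equation}
where $\mu$ is a function of $\theta$ with $E[\mu^2]\le1/n$. Further, $\Var(\sum_iW_i\mid\theta)$ is at least $L/4$ times the number of exceptional cells. If each $Z_e$ is a function of independent shocks to the clusters containing $e$, the experiment is a shock design.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $H_e$ has the law of $H$, so $M_e$ is distributed as a sum of $L$ fair signs. The $\zeta_i$ are then independent fair signs, and all the $W_i$ and $Y_i$ are independent fair coins.

(b) The law of $H$ is symmetric and $F$ is odd almost everywhere, so $E[M_e]=0$. By Hoeffding's inequality, $\pi$ is exponentially small in $L$. The exceptional case therefore contributes at most $2\pi(L+\sigma^2)\to0$ to $E[r_e^2]$. The central limit theorem gives $F(x)/\sqrt L\to x$ for each $x$. The definition of a quantile and Hoeffding's inequality give
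\[
1-\Phi(|x|)\le(1-\pi)^{-1}\exp\{-F(x)^2/(2L)\}.
\]
So $F(x)^2/L$ is bounded by a constant multiple of $1+x^2$, uniformly in large $L$. Over a compact range of variances, the normal densities are bounded by a multiple of a single normal density. Dominated convergence completes the argument.

(c) \emph{The parameter.} Draw $t$. Then, independently across cells and independently of $Z$, proceed as follows. With probability $\pi$ the cell is exceptional. In that case draw $M_e$ and $(\zeta_i)_{i\in e}$ as in the channel, and call all its units \emph{fixed}. Otherwise, let $\bar F_e=E[F(t_e+Z_e)\mid t]$, and draw an integer $J_e\in\{\lfloor\bar F_e\rfloor,\lfloor\bar F_e\rfloor+1\}$ with mean $\bar F_e$. Choose $|J_e|$ of the units uniformly at random, call them fixed, and give them $\zeta_i=\operatorname{sign}(J_e)$. The other units are \emph{free}, and each receives an independent fair sign $\omega_i$. Let $\theta$ collect all of these draws.

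\emph{The experiment.} Define the potential outcomes by
\[
(y_i(1),y_i(0))=
\begin{cases}
\big((1+\zeta_i)/2,\ (1-\zeta_i)/2\big)&\text{if $i$ is fixed},\\
\big((1+\omega_i)/2,\ (1+\omega_i)/2\big)&\text{if $i$ is free}.
\end{cases}
\]
Assign fixed units by independent fair coins. To assign free units, draw $Z$. In each nonexceptional cell, independently draw a sign $s_e$ with mean $J_e-\bar F_e\in[-1,1]$, and set $M_e=F(t_e+Z_e)+s_e$. Draw the $\zeta_i$ of the free units uniformly from the sign vectors with sum $M_e-J_e$, and set $2W_i-1=\omega_i\zeta_i$. Such vectors exist. Indeed, $|M_e|$ and $|J_e|$ are at most $L/3$, so $|M_e-J_e|\le L-|J_e|$. The parities match because $M_e\equiv L\pmod2$.

\emph{Assumption \ref{a:indep}.} In a nonexceptional cell, $E[M_e\mid\theta]=\bar F_e+(J_e-\bar F_e)=J_e$. The free $\zeta_i$ are exchangeable given $\theta$, so each has conditional mean zero. Hence $P(W_i=1\mid\theta)=1/2$ for every unit. Given $\theta$, the assignments in cell $e$ depend only on $Z_e$ and on draws private to that cell. Uncorrelated subvectors of $Z$ are independent, which gives the required independence. The same observation proves the claim about shock designs. The coins of the fixed units give the bound on $\Var(\sum_iW_i\mid\theta)$.

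\emph{Agreement with the channel.} Condition on $(t,Z)$ and average over the rest of $\theta$. Cells are independent. In a nonexceptional cell, $s_e$ has mean $E[J_e\mid t]-\bar F_e=0$, so it is fair. Given $M_e$, the vector $(\zeta_i)_{i\in e}$ is exchangeable with sum $M_e$, so it is uniform. The $\omega_i$ are independent of $\zeta$, so the $W_i$ are independent fair coins given $\zeta$. Both kinds of unit satisfy $2Y_i-1=\zeta_i(2W_i-1)$. The law of the data given $(t,Z)$ is therefore that of the channel at $t+Z$.

\emph{The scores.} Let $\mu=2\alpha+\tau-1=n^{-1}\sum_{i\text{ free}}\omega_i$, so that $E[\mu^2]\le1/n$. Then
\[
\eta_i=2(2W_i-1)(Y_i-\alpha-\tau W_i)=\zeta_i-\mu(2W_i-1)-\tau .
\]
Centering given $\theta$ and summing gives \eqref{e:score}.
\end{proof}

Fix $\delta>0$ and a vector $a=(a_T)_{T\subseteq[D]}$, now including $a_\emptyset$, with every $a_T\ge2\delta$. Call $\beta$ \emph{admissible} if
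\begin{equation}\label{e:adm}
\delta\le\beta_T\le a_T-\delta\ \text{ for all }T,\qquad
\beta_\emptyset=\sum_{T\ne\emptyset}(-1)^{|T|+1}\beta_T .
\end{equation}
Let $\QQ_k$ be the law of the output of the channel when $X\sim N(0,\Gamma(a))$.

\begin{lemma}\label{l:mix}
For every $\rho\in(0,\sqrt\delta)$, there are layouts with bounded cluster sizes, depending only on $(D,a,\delta,\rho)$, on which $\Gamma(a)$ is positive definite and the following hold.
\begin{enumerate}
\item[(a)] $\QQ_k(\max_{S\ne\emptyset}|\hat V_S/n-a_S|\le\rho)\to1$.
\item[(b)] For every admissible $\beta$, Lemma \ref{l:channel}(c) applies to $Z\sim N(0,\Gamma(\beta))$ and $t\sim N(0,\Gamma(a-\beta))$, and represents $\QQ_k$ as a mixture over $\theta$. The variable $\bar Z=\one'Z/\sqrt{|\cE|}$ is $N(0,\beta_\emptyset)$. There are sets $\Theta_k$ with $P(\theta\in\Theta_k)\to1$ on which
\begin{equation}\label{e:close}
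E\Big[\Big(n^{-1/2}\sum_i\xi_i-\bar Z\Big)^2\,\Big|\,\theta\Big]\le\rho^2,
\qquad\text{and hence}\qquad\big|\sqrt{v/n}-\sqrt{\beta_\emptyset}\big|\le\rho .
\end{equation}
Every sequence chosen from the $\Theta_k$ is regular.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\gamma$ with $C\gamma|a|_\infty\le\min\{\delta,\rho\}/2$, and take the sets $\cE$ of Lemma \ref{l:layout}. Let $\bar N$ bound the number of cells that share a cluster with a given cell. By Lemma \ref{l:cov}(a) and (c), the eigenvalues of $\Gamma(a)$, $\Gamma(\beta)$ and $\Gamma(a-\beta)$ lie in $[\delta/2,C|a|_\infty]$. By Lemma \ref{l:cov}(b) and \eqref{e:adm}, $\Gamma(\beta)$ vanishes at pairs of cells that share no cluster. So Lemma \ref{l:channel}(c) applies, and $t+Z\sim N(0,\Gamma(a))$. The variance of $\bar Z$ is given by Lemma \ref{l:cov}(a).

Let $\rho_1\in(0,\rho)$ be a constant to be chosen below. By Lemma \ref{l:channel}(b), we can fix $L$ such that $E[r_e^2]\le\rho_1^2/\bar N$ for all $e$ and $k$. I claim that
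\begin{equation}\label{e:lln}
\frac{\bar N}{|\cE|}\sum_er_e^2\le\rho_1^2+o_P(1),\qquad
\frac{\bar N}{|\cE|}\sum_eE[r_e^2\mid\theta]\le\rho_1^2+o_P(1),\qquad
\frac1{|\cE|}\sum_eM_e=o_P(1).
\end{equation}
The expectations satisfy these bounds, so it is enough that the variances vanish. Each summand has bounded variance. It is a function of one Gaussian coordinate, $X_e$ or $t_e$, and of draws private to cell $e$. For two cells that share no cluster, these coordinates have correlation $O(1/|\cE|)$ by Lemma \ref{l:cov}(b). Functions of two jointly normal variables are no more correlated, in absolute value, than the variables themselves \citep{gebelein}. After integrating out the private draws, the two summands therefore have covariance $O(1/|\cE|)$. There are at most $\bar N|\cE|$ other pairs. Each average thus has variance $O(1/|\cE|)$, which proves \eqref{e:lln}.

(a) Under $\QQ_k$, the $W_i$ are fair coins independent of $\zeta$, and $n^{-1}\sum_i\zeta_i=o_P(1)$ by \eqref{e:lln}. So $\hat b_0$, $\hat b_1$, $\hat\alpha$ and $\hat\alpha+\hat\tau$ all tend to $1/2$, and $\max_i|\hat\eta_i-\zeta_i|=o_P(1)$. With $B$ ranging over $S$-classes,
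\[
\frac{\hat V_S}n=\frac1{|\cE|}\sum_B\Big(\sum_{e\in B}(X_e+r_e)\Big)^2+o_P(1).
\]
The same quadratic form in $X$ alone has mean within $\rho/2$ of $a_S$, by Lemma \ref{l:cov}(d). Its variance is at most $2\bar N^2\|\Gamma(a)\|^2/|\cE|\to0$. The form in $(r_e)$ alone is at most $\rho_1^2+o_P(1)$, by Cauchy--Schwarz and \eqref{e:lln}. Minkowski's inequality gives (a) once $\rho_1$ is small enough in terms of $\rho$ and $a$.

(b) Substituting $M_e=\sqrt L(t_e+Z_e+r_e)$ into \eqref{e:score} gives
\[
n^{-1/2}\sum_i\xi_i-\bar Z=|\cE|^{-1/2}\sum_e\big(r_e-E[r_e\mid\theta]\big)-\mu\,n^{-1/2}\sum_i(2W_i-1).
\]
Given $\theta$, terms from cells that share no cluster are independent. The first term on the right therefore has conditional second moment at most $\bar N|\cE|^{-1}\sum_eE[r_e^2\mid\theta]\le\rho_1^2+o_P(1)$. The second has conditional second moment at most $\mu^2L\bar N=o_P(1)$. So the first inequality in \eqref{e:close} holds with probability tending to one. It implies the second because $\bar Z$ is independent of $\theta$.

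Let $\Theta_k$ be the set on which \eqref{e:close} holds and at least a fraction $\pi/2$ of the cells are exceptional. Its probability tends to one. On $\Theta_k$ we have $v\ge(\sqrt\delta-\rho)^2n$ and $\Var(\sum_iW_i\mid\theta)\ge\pi n/8$. Clusters have at most $L\bar N$ units, so Assumption \ref{a:reg} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ident}]
Set $a_\emptyset=\aodd$ and $\delta=\min\{\epsilon/2^D,\min_Sa_S/2\}$. Consider the alternating sum in \eqref{e:adm} as each $\beta_T$ with $T\ne\emptyset$ ranges over $[\delta,a_T-\delta]$. It equals $\delta\le\epsilon$ when all of them equal $\delta$. Its maximum is $\aodd-(2^D-1)\delta\ge\aodd-\epsilon$. So every $v_0\in[\epsilon,\aodd-\epsilon]$ equals $\beta_\emptyset$ for some admissible $\beta$. Apply Lemma \ref{l:mix} with $\rho<\min\{\epsilon,\sqrt\delta\}$ and $\rho(2\sqrt{\aodd}+\rho)\le\epsilon/2$. This gives parts 1 and 2.

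For part 3, take $v_0=\aodd-\epsilon$, so that $v/n\ge\aodd-3\epsilon/2$ on $\Theta_k$. If $\hat V$ is conservative, then
\[
\sup_{\theta\in\Theta_k}P(\hat V/n<\aodd-2\epsilon\mid\theta)\to0,
\]
since otherwise near-maximizers would form a regular sequence that violates the definition. Integrating over $\theta$ gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:rules}]
Sufficiency follows from Corollary \ref{c:diff}. For necessity, let $a$ be strictly positive. By homogeneity and parts 1 and 3 of Theorem \ref{t:ident}, for every small $\epsilon$ there is a point $a'$ with $\max_S|a'_S-a_S|\le\epsilon$ and $\varphi(a')\ge\aodd-2\epsilon$. Continuity gives $\varphi(a)\ge\aodd$, and extends this inequality to the boundary. For linear $\varphi$, evaluate it at the coordinate vectors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:price}]
Take $a_S=1$ for $S\ne\emptyset$, a large constant $a_\emptyset$, and a small $\delta$. Then $\Gamma(a)=I+(a_\emptyset-1)\Pi_\emptyset$. The laws $N(0,\Gamma(a))$ and $N(0,I)$ differ only in the distribution of $\bar X=\one'X/\sqrt{|\cE|}$, which is $N(0,a_\emptyset)$ under one and $N(0,1)$ under the other. These two distributions are equivalent and do not depend on $k$. By Lemma \ref{l:channel}(a), a sequence of events therefore has vanishing probability under $\QQ_k$ if and only if it does under $\PP_k$.

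For general designs, set $\beta_T=1-\delta$ for odd $|T|$ and $\beta_T=\delta$ for even $|T|>0$. Then \eqref{e:adm} gives $\beta_\emptyset=2^{D-1}-(2^D-1)\delta$.

For shock designs, set $\beta_T=1-\delta$ for $|T|=1$ and $\beta_T=\delta$ for $|T|\ge2$. Then $\beta_\emptyset=D-(2D-1)\delta$ and
\[
\Gamma(\beta)=\delta I+(1-2\delta)\sum_d\Pi_{\{d\}} .
\]
This is the covariance matrix of a sum of independent normal shocks to cells and clusters. By Lemma \ref{l:channel}(c), the resulting experiments are shock designs.

In both cases $\beta$ is admissible, and $\beta_\emptyset\to\kappa$ as $\delta\to0$. Use the layouts of Lemma \ref{l:mix}. If $\delta$ and $\rho$ are small, then $v/n\ge\kappa-\epsilon/2$ on $\Theta_k$. The argument for part 3 of Theorem \ref{t:ident} gives $\QQ_k(\hat V/n<\kappa-\epsilon)\to0$. The same then holds under $\PP_k$, which proves part 1.

For part 2, work under the joint law of $\theta$, $Z$ and the data. The interval has length at most $2\ell/\sqrt n$ with probability tending to one under this law as well. The expansion in Theorem \ref{t:clt} holds along every sequence from the $\Theta_k$, and hence uniformly over $\Theta_k$. Together with \eqref{e:close} and Chebyshev's inequality, it gives
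\[
P\big(|\sqrt n(\hat\tau-\tau)-\bar Z|>2\sqrt\rho\big)\le\rho+o(1).
\]
Outside an event of probability $\rho+o(1)$, covering $\tau$ therefore forces $\bar Z$ to lie in an interval of length $2\ell+4\sqrt\rho$ that is determined by the data.

The data are independent of $Z$ given $X$. Since $\one$ is an eigenvector of both $\Gamma(\beta)$ and $\Gamma(a-\beta)$, the law of $\bar Z$ given $X$ is normal with variance $\sigma^2=\beta_\emptyset(1-\beta_\emptyset/a_\emptyset)$. The coverage probability, averaged over $\theta$, is thus at most
\[
2\Phi\big((\ell+2\sqrt\rho)/\sigma\big)-1+\rho+o(1).
\]
Because $P(\theta\in\Theta_k)\to1$, some sequence $\theta_k\in\Theta_k$ obeys the same bound, and that sequence is regular. Finally, $\sigma^2\to\kappa$ as $\delta\to0$ and $a_\emptyset\to\infty$. Choosing $\delta$, $a_\emptyset$ and then $\rho$ suitably makes the bound at most $2\Phi(\ell/\sqrt\kappa)-1+\epsilon+o(1)$ for all $\ell$ at once.
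\end{proof}

\begin{thebibliography}{99}

\bibitem[Cameron et al.(2011)]{cgm}
Cameron, A. C., J. B. Gelbach, and D. L. Miller (2011): ``Robust Inference with Multiway Clustering,'' \emph{Journal of Business \& Economic Statistics}, 29, 238--249.

\bibitem[Davezies et al.(2018)]{ddg}
Davezies, L., X. D'Haultf{\oe}uille, and Y. Guyonvarch (2018): ``Asymptotic Results under Multiway Clustering,'' arXiv:1807.07925.

\bibitem[Dikstein and Dinur(2019)]{dd}
Dikstein, Y. and I. Dinur (2019): ``Agreement Testing Theorems on Layered Set Systems,'' \emph{Proceedings of FOCS 2019}.

\bibitem[Efron and Stein(1981)]{efronstein}
Efron, B. and C. Stein (1981): ``The Jackknife Estimate of Variance,'' \emph{Annals of Statistics}, 9, 586--596.

\bibitem[Gao and Ding(2023)]{gaoding}
Gao, M. and P. Ding (2023): ``Causal Inference in Network Experiments: Regression-Based Analysis and Design-Based Properties,'' arXiv preprint.

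\bibitem[Gebelein(1941)]{gebelein}
Gebelein, H. (1941): ``Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung,'' \emph{Zeitschrift f\"ur Angewandte Mathematik und Mechanik}, 21, 364--379.

\bibitem[Gur et al.(2022)]{gll}
Gur, T., N. Lifshitz, and S. Liu (2022): ``Hypercontractivity on High Dimensional Expanders,'' \emph{Proceedings of STOC 2022}.

\bibitem[Harshaw et al.(2021)]{hms}
Harshaw, C., J. A. Middleton, and F. S\"avje (2021): ``Optimized Variance Estimation under Interference and Complex Experimental Designs,'' arXiv preprint.

\bibitem[Kaufman and Oppenheim(2019)]{ko}
Kaufman, T. and I. Oppenheim (2019): ``Simplicial Complexes Arising from Elementary Matrix Groups and High Dimensional Expanders,'' arXiv:1710.05304.

\bibitem[Marcus et al.(2015)]{mss}
Marcus, A. W., D. A. Spielman, and N. Srivastava (2015): ``Interlacing Families I: Bipartite Ramanujan Graphs of All Degrees,'' \emph{Annals of Mathematics}, 182, 307--325.

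\bibitem[Park and Wager(2026)]{parkwager}
Park, B. and S. Wager (2026): ``Neyman Jackknife: Design-Based Variance Estimation for Causal Inference under Interference,'' arXiv:2604.24017.

\bibitem[Park and Kwon(2026)]{parkkwon}
Park, Y. and J. Kwon (2026): ``Minimax Testing and Estimation of Weighted Covariance on Dependency Graphs with Unknown Means,'' arXiv:2611.36490.

\bibitem[Ross(2011)]{ross}
Ross, N. (2011): ``Fundamentals of Stein's Method,'' \emph{Probability Surveys}, 8, 210--293.

\bibitem[Xu and Yap(2024)]{xuyap}
Xu, R. and L. Yap (2024): ``Clustering with Potential Multidimensionality: Inference and Practice,'' arXiv:2411.13372.

\bibitem[Yap(2023a)]{yapdesign}
Yap, L. (2023a): ``Design-Based Multi-Way Clustering,'' arXiv:2309.01658.

\bibitem[Yap(2023b)]{yapclt}
Yap, L. (2023b): ``Asymptotic Theory for Two-Way Clustering,'' arXiv:2301.03805.

\bibitem[Yap(2026)]{yaphet}
Yap, L. (2026): ``Variance Estimation with Dependence and Heterogeneous Means,'' arXiv:2603.11497.

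\end{thebibliography}
\end{document}
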